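\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\VI}{\mathrm{VI}}

\begin{document}
\title{Optimal deterministic rates for minimum-norm solutions of variational inequalities and fixed point problems under error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast one can approach the minimum-norm common solution of a monotone Lipschitz variational inequality and a demicontractive fixed point problem in an infinite-dimensional Hilbert space, under a H\"older error bound of order $\nu\in(0,1]$. For every deterministic method we construct a problem on which the error after $k$ evaluations is at least $(k+1)^{-\nu/(4-2\nu)}$ for all $k$. In this problem the mapping is nonexpansive and the variational inequality is a single linear equation. The inertial Mann-type extragradient algorithms of Tan, Fan and Qin attain this order with suitable parameters, with or without inertia. For one demicontractive mapping and $\nu<1$, we also find the exact asymptotic minimax constant. For one monotone Lipschitz variational inequality, or one nonexpansive mapping, the optimal order is $k^{-\nu/2}$.
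\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A,T:H\to H$. We write $\VI(C,A)$ for the solution set of the variational inequality
\begin{equation*}
\text{find } q\in C \text{ such that } \langle Aq,x-q\rangle\ge 0,\quad \forall x\in C, \tag{VIP}
\end{equation*}
and $\Fix(T)$ for the fixed point set of $T$. This paper concerns the cost of approximating the point
\[
u=P_\Omega 0,\qquad \Omega=\VI(C,A)\cap\Fix(T),
\]
where $P_\Omega$ is the metric projection, $A$ is monotone and Lipschitz continuous, and $T$ is demicontractive.

Strongly convergent algorithms for this problem often combine an anchoring term with the subgradient extragradient step \cite{CGR} or with Tseng's step \cite{Tseng}. Kraikaew and Saejung \cite{KS} used a Halpern term, and Thong and Hieu \cite{TH} used Mann-type terms. Tan, Fan and Qin \cite{TFQ} added inertia and an adaptive step size. Their four algorithms are all of the form
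\begin{equation*}\label{alg}
\left\{\begin{aligned}
&s^k=x^k+\delta_k(x^k-x^{k-1}),\\
&y^k=P_C(s^k-\gamma_kAs^k),\\
&z^k=P_{H_k}(s^k-\gamma_kAy^k)\quad\text{or}\quad z^k=y^k-\gamma_k(Ay^k-As^k),\\
&t^k=z^k+\tau_k(Tz^k-z^k),\\
&x^{k+1}=(1-\alpha_k)t^k.
\end{aligned}\right.\tag{iMEGM}
\end{equation*}
Here $H_k=\{x:\langle s^k-\gamma_kAs^k-y^k,x-y^k\rangle\le0\}$, and $\delta_k\geq0$ satisfies $\delta_k\|x^k-x^{k-1}\|\le\zeta_k$ for a prescribed sequence $\{\zeta_k\}$. Given $\gamma_1>0$ and $\phi\in(0,1)$, the step size is updated by
\[
\gamma_{k+1}=\min\Big\{\gamma_k,\frac{\phi\|s^k-y^k\|}{\|As^k-Ay^k\|}\Big\},
\]
with $\gamma_{k+1}=\gamma_k$ if the denominator vanishes. In the notation of \cite{TFQ}, one has $\alpha_k=\theta_k$ in the first two algorithms, $\alpha_k=(1-\eta_k)(1-\theta_k)$ in the last two, and $\tau_k=\eta_k/(1-\alpha_k)$. That paper proves $x^k\to u$ and reports experiments in which inertia speeds up convergence. It gives no rate. We ask what the rate is, and how much inertia or any other device could improve it.

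We study this question under the usual H\"older error bound: the distance to $\Omega$ is at most a multiple of the $\nu$-th power of the residual. Under bounds of this kind, Borwein, Li and Tam \cite{BLT} obtained rates for averaged iterations without anchoring, including linear convergence when $\nu=1$. The limit is then some solution, which need not be $u$. Recently, Barros, Guigues, Behling and Santos \cite{BGBS} obtained the upper bound $O(k^{-\nu/(4-2\nu)})$ for the distance to the best approximation point, for Halpern iterations of projection-type mappings. Theirs is the closest earlier work.

The lower bounds known to us address other questions. Park and Ryu \cite{PR} and Bravo, Cominetti and Lee \cite{BCL} treat the fixed point residual. Zhang, Chen, Xu and Zhang \cite{ZCXZ} show that selecting an optimal solution of a convex problem is intractable for zero-respecting methods when no error bound is assumed. The classical bound for nonsmooth strongly convex minimization \cite{NY,Nes} corresponds to $\nu=1$, with a discontinuous subgradient projector in the role of $T$ and an instance that depends on the number of steps.

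We prove the following results. The lower bounds concern deterministic methods in infinite dimension, and each uses one instance for all $k$.
\begin{itemize}
\item No method improves on the order $k^{-\nu/(4-2\nu)}$, even if $A=0$, $C$ is a hyperplane and $T$ is nonexpansive (Theorem~\ref{thm1}).
\item With suitable parameters, \eqref{alg} attains this order (Theorem~\ref{thm2}).
\item For $A=0$, $C=H$, demicontractive $T$ and $\nu<1$, the upper and lower bounds agree in their asymptotic constant (Theorem~\ref{thm3}).
\item For a variational inequality alone, or a nonexpansive mapping alone, the optimal order is $k^{-\nu/2}$ (Theorem~\ref{thm4}). For $\nu<1$, the common problem is therefore strictly harder than either of these.
\end{itemize}
The lower bounds are our main contribution. They rest on a cone and an infinite product of reflections that disclose one dimension per evaluation while satisfying a global error bound. We pass from this example to arbitrary methods by the resisting oracle technique of \cite{NY}; see also \cite{PR}. The upper bounds use standard arguments, and the exponent in Theorem~\ref{thm2} is that of \cite{BGBS}.

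Section~\ref{sec2} collects definitions and known lemmas. Section~\ref{sec3} contains the theorems and their proofs. Section~\ref{sec4} gives examples related to the experiments in \cite{TFQ}, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We write $a_+=\max\{a,0\}$, and $d(x,\Omega)$ for the distance from $x$ to $\Omega$. Throughout,
\[
\nu\in(0,1],\qquad p=\frac{\nu}{2-\nu},\qquad\text{so that}\quad 1+p=\frac{2}{2-\nu}=\frac{2p}{\nu}.
\]
Since $\langle u,q-u\rangle\ge0$ for all $q\in\Omega$, taking $q=P_\Omega x$ gives
\begin{equation}\label{anchor}
\langle u,u-x\rangle\le\|u\|\,d(x,\Omega),\quad\forall x\in H.
\end{equation}

\begin{definition}
Let $0\le\lambda<1$. A mapping $T$ with a fixed point is \emph{$\lambda$-demicontractive} if
\[
\langle Tx-x,q-x\rangle\ge\frac{1-\lambda}{2}\|Tx-x\|^2,\quad\forall x\in H,\ q\in\Fix(T).
\]
\end{definition}
For such a mapping, $\Fix(T)$ is closed and convex. Expanding the square shows that, for $\tau\ge0$ and $q\in\Fix(T)$,
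\begin{equation}\label{demi}
\|x+\tau(Tx-x)-q\|^2\le\|x-q\|^2-\tau(1-\lambda-\tau)\|Tx-x\|^2.
\end{equation}
A nonexpansive mapping $T$ with a fixed point is $0$-demicontractive, and $I-T$ is demiclosed at zero.

\begin{definition}
The \emph{residual} of the problem is
\[
E(x)=\|x-Tx\|+\|x-P_C(x-Ax)\|.
\]
The problem has an \emph{error bound of order $\nu$} if, on every bounded set, the inequality
\begin{equation}\label{EB}
d(x,\Omega)\le M\,E(x)^\nu
\end{equation}
holds for some $M$. The \emph{modulus} of the error bound is the infimum of those $M$ for which \eqref{EB} holds on a neighborhood of $u$.
\end{definition}
A global inequality $d(x,\Omega)\le M_1E(x)+M_2E(x)^\nu$ implies an error bound of order $\nu$. To see this, consider the cases $E(x)\le1$ and $E(x)>1$ separately.

\begin{definition}
A \emph{deterministic method} for an unknown mapping $G:H\to H$ is a rule which, for each $k\ge0$, turns the values $Gq^1,\dots,Gq^k$ into an estimate $\hat x^k\in H$ and a new query point $q^{k+1}\in H$.
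\end{definition}
The unknown mapping is $T$ unless stated otherwise. The rule is arbitrary and may depend on all the remaining data and constants. For \eqref{alg} we take $\hat x^k=x^{k+1}$.

\begin{lemma}[{\cite[Section 3]{TFQ}}]\label{lemEG}
Let $A$ be monotone and $L$-Lipschitz continuous, and let $q\in\VI(C,A)$. The sequence $\{\gamma_k\}$ is nonincreasing and bounded below by $\min\{\gamma_1,\phi/L\}$, so $\phi_k:=\phi\gamma_k/\gamma_{k+1}\to\phi$. For the first choice of $z^k$ in \eqref{alg},
\[
\|z^k-q\|^2\le\|s^k-q\|^2-(1-\phi_k)\big(\|s^k-y^k\|^2+\|y^k-z^k\|^2\big).
\]
For the second choice, $\|y^k-z^k\|\le\phi_k\|s^k-y^k\|$ and
\[
\|z^k-q\|^2\le\|s^k-q\|^2-(1-\phi_k^2)\|s^k-y^k\|^2.
\]
\end{lemma}

\begin{lemma}[\cite{Chung}]\label{lemChung}
Let $a>p$ and $b>0$. If $\varphi_k\ge0$ and $\varphi_{k+1}\le(1-a/k)\varphi_k+bk^{-1-p}$ for all large $k$, then $\limsup_k k^p\varphi_k\le b/(a-p)$.
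\end{lemma}

\section{Main results}\label{sec3}
We use the following conditions. The first three are those of \cite{TFQ}.
\begin{enumerate}[label=(C\arabic*)]
\item $A$ is monotone and $L$-Lipschitz continuous on $H$.
\item $T$ is $\lambda$-demicontractive and $I-T$ is demiclosed at zero.
\item $\Omega\ne\emptyset$.
\item The parameters satisfy $\alpha_k\in(0,1)$, $k\alpha_k\to\alpha\in(p/2,\infty)$, $\zeta_k=O(k^{-3/2})$ and $0<\liminf_k\tau_k\le\limsup_k\tau_k<1-\lambda$.
\end{enumerate}
The choice $\delta_k=0$ is always allowed.

\subsection{A chain of subspaces}
Let $X$ be a Hilbert space with orthonormal basis $e_*,e_0,e_1,e_2,\dots$. Denote the coordinates of $x\in X$ by $x_*,x_0,x_1,\dots$, and let $X_0=\{x:x_*=0\}$. Fix $r\in(0,1]$ and $c>0$. For $k\ge0$ and $j\ge1$ put
\[
\sigma_k=(1+ck)^r,\qquad \varepsilon_j=\sqrt{\sigma_j-\sigma_{j-1}},\qquad b_j=\varepsilon_je_0+e_j.
\]
The numbers $\varepsilon_j$ are positive and nonincreasing, and $\sum_{j=1}^k\varepsilon_j^2=\sigma_k-1$. Define
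\begin{align*}
V_k&=\operatorname{span}\{e_*,b_1,\dots,b_k\}
=\Big\{x: x_j=0\ (j>k),\ \sum_{j=1}^k\varepsilon_jx_j=x_0\Big\},\\
Q&=\Big\{x:x_*\ge0,\ x_j\ge0\ (j\ge1),\ \sum_{j\ge1}\varepsilon_jx_j\le x_0\Big\},\\
\Omega_0&=\{x\in Q:x_*=0,\ x_0\ge1\}.
\end{align*}
The set $Q$ is a closed convex cone, since its last condition can be imposed on each partial sum. It contains $e_*$, $e_0$ and all the $b_j$. The minimum-norm point of $\Omega_0$ is $e_0$, and
\begin{equation}\label{distQ}
d(y,\Omega_0)\le y_*+(1-y_0)_+,\quad\forall y\in Q.
\end{equation}

\begin{lemma}\label{lemV}
For every $k\ge0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item The projection of $e_0$ onto $V_k$ is $u_k=\sigma_k^{-1}\sum_{j=1}^k\varepsilon_jb_j$, and $\|e_0-u_k\|^2=1/\sigma_k$.
\item The projections $P_Q$, $P_{X_0}$ and $P_{Q\cap X_0}$ map $V_k$ into itself.
\end{enumerate}
\end{lemma}
\begin{proof}
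(i) The vector $\sigma_k(e_0-u_k)=e_0-\sum_{j=1}^k\varepsilon_je_j$ is orthogonal to $V_k$ and has squared norm $\sigma_k$.

(ii) Let $x\in V_k$. The continuous function
\[
\xi\mapsto\sum_{j=1}^k\varepsilon_j(x_j-\xi\varepsilon_j)_+-x_0-\xi
\]
is nonnegative at $0$ and tends to $-\infty$ as $\xi\to\infty$. Let $\xi\ge0$ be a zero, and set
\[
y_*=(x_*)_+,\qquad y_0=x_0+\xi,\qquad y_j=(x_j-\xi\varepsilon_j)_+\quad(j\ge1).
\]
Then $y\in Q\cap V_k$. We have $x_j-y_j\le\xi\varepsilon_j$, with equality when $y_j>0$. Hence, for $q\in Q$,
\[
\langle x-y,q\rangle\le\xi\Big(\sum_{j=1}^k\varepsilon_jq_j-q_0\Big)\le0,
\]
and both inequalities are equalities for $q=y$. Thus $y=P_Qx$. The assertion for $P_{X_0}$ holds because $e_*\in V_k$. Finally, $P_{Q\cap X_0}=P_{X_0}P_Q$, because $Q$ is the orthogonal sum of $\mathbb R_+e_*$ and $Q\cap X_0$.
\end{proof}

\begin{lemma}\label{lemU}
Let $G:X\to X$ satisfy $G(V_k)\subset V_{k+1}$ for all $k\geq0$. Let $\dim H=\infty$ and let $f_0\in H$ be a unit vector. For every deterministic method there is a linear isometry $U:X\to H$ with $Ue_*=f_0$ such that the method, applied to $UGU^*$, satisfies
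\[
\|\hat x^k-Ue_0\|^2\ge1/\sigma_k,\quad\forall k\ge0.
\]
\end{lemma}
\begin{proof}
Choose orthonormal vectors $g_0=e_*,g_1,g_2,\dots$ such that $g_0,\dots,g_k$ span $V_k$. By Lemma~\ref{lemV}(i), their closed span contains $e_0$, and hence every $e_j$. So they form a basis of $X$. We define $f_j=Ug_j$ inductively.

Suppose that $f_0,\dots,f_k$ and the first $k$ answers have been fixed. They determine $\hat x^k$ and $q^{k+1}$. Choose a unit vector $f_{k+1}$ orthogonal to
\[
f_0,\dots,f_k,\qquad \hat x^0,\dots,\hat x^k,\qquad q^1,\dots,q^{k+1}.
\]
All later $f_j$ will also be orthogonal to these vectors. Therefore
\[
U^*q^{k+1}=\sum_{j=0}^k\langle q^{k+1},f_j\rangle g_j\in V_k.
\]
Its image under $G$ lies in $V_{k+1}$, so the next answer $UGU^*q^{k+1}$ is determined by $f_0,\dots,f_{k+1}$. This completes the induction. In the same way $U^*\hat x^k\in V_k$, and Lemma~\ref{lemV}(i) gives
\[
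\|\hat x^k-Ue_0\|^2\ge\|U^*\hat x^k-e_0\|^2\ge1/\sigma_k.\qedhere
\]
\end{proof}

To carry error bounds from $X$ to $H$, write $x=Ux'+x^\perp$ with $x'=U^*x$. Then
\begin{equation}\label{split}
\begin{aligned}
\|x-UGU^*x\|^2&=\|x'-Gx'\|^2+\|x^\perp\|^2,\\
d(x,U\Omega_0)^2&=d(x',\Omega_0)^2+\|x^\perp\|^2.
\end{aligned}
\end{equation}

\subsection{The lower bound for the common problem}
In this subsection $c=1$, so that $\varepsilon_j\le1$. For $j\ge1$ put
\[
a_j=e_*+b_j,\qquad h_j(x)=\langle a_j,e_0-x\rangle=\varepsilon_j(1-x_0)-x_j-x_*,
\]
and let
\[
R_jx=x+\frac{2h_j(x)_+}{2+\varepsilon_j^2}\,a_j.
\]
Thus $R_j=2P_{\{h_j\le0\}}-I$. This mapping is nonexpansive, fixes $e_0$, and takes its values in $\{h_j\le0\}$. Define $\ell_j(y)\ge0$ by
\[
R_n\cdots R_1y=y+\sum_{j=1}^n\ell_j(y)a_j.
\]
The normals $a_j$ share the component $e_*$. As the next lemma shows, reflecting in the first undisclosed half-space then satisfies all the later constraints.

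\begin{lemma}\label{lemS}
The limit $Sy=\lim_nR_n\cdots R_1y$ exists for every $y\in X$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $S$ is nonexpansive, maps $Q$ into $Q$, and fixes every point of $\Omega_0$.
\item $S(Q\cap V_k)\subset V_{k+1}$ for all $k\ge0$.
\item $h_j(y)\le3\sum_{i=1}^j\ell_i(y)$ for all $y\in X$ and $j\ge1$.
\item $\sigma_n(1-y_0)\le1+\sum_{j=1}^n\varepsilon_j(h_j(y)+y_*)$ for all $y\in Q$ and $n\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points $R_n\cdots R_1y$ stay within distance $\|y-e_0\|$ of $e_0$, and their $e_*$-coordinates are $y_*+\sum_{j\le n}\ell_j(y)$. Hence $\sum_j\ell_j(y)<\infty$. Since $\|a_j\|^2\le3$, the limit exists.

(i) A pointwise limit of nonexpansive mappings is nonexpansive. The closed convex cone $Q$ contains every $a_j$, and all the $h_j$ are nonpositive on $\Omega_0$.

(ii) Let $y\in Q\cap V_k$. Then $v=R_k\cdots R_1y$ also lies in $Q\cap V_k$, and $w=R_{k+1}v$ lies in $Q\cap V_{k+1}$. Put $g(x)=\varepsilon_{k+1}(1-x_0)-x_*$. As $v_{k+1}=0$, we have $g(v)=h_{k+1}(v)$, and so
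\[
g(w)=g(v)-\frac{2(1+\varepsilon_{k+1}^2)}{2+\varepsilon_{k+1}^2}\,g(v)_+\le0.
\]
For $j>k+1$ we have $w_j=0$, $w_*\ge0$ and $\varepsilon_j\le\varepsilon_{k+1}$. Therefore
\[
h_j(w)=\varepsilon_j(1-w_0)-w_*\le\frac{\varepsilon_j}{\varepsilon_{k+1}}\,g(w)\le0.
\]
All later reflections fix $w$, and $Sy=w$.

(iii) This follows from $\langle a_i,a_j\rangle\le3$ and
\[
0\ge h_j(R_j\cdots R_1y)=h_j(y)-\sum_{i=1}^j\ell_i(y)\langle a_i,a_j\rangle.
\]

(iv) By the definition of $Q$,
\[
\sum_{j=1}^n\varepsilon_j(h_j(y)+y_*)=(\sigma_n-1)(1-y_0)-\sum_{j=1}^n\varepsilon_jy_j\ge\sigma_n(1-y_0)-1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm1}
Let $\dim H=\infty$ and $\nu\in(0,1]$. Let $A=0$ and let $C$ be a closed hyperplane through the origin. For every deterministic method there is a nonexpansive mapping $T:H\to H$ such that $\Omega\neq\emptyset$, $\|u\|=1$,
\[
d(x,\Omega)\le3E(x)+4E(x)^\nu,\quad\forall x\in H,
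\]
and
\[
\|\hat x^k-u\|\ge(k+1)^{-\nu/(4-2\nu)},\quad\forall k\ge0.
\]
\end{theorem}
\begin{proof}
Take $r=p$, $c=1$ and $G=SP_Q$.

\medskip\noindent\textbf{Claim 1.} The mapping $G$ is nonexpansive, fixes every point of $\Omega_0$, and satisfies $G(X)\subset Q$ and $G(V_k)\subset V_{k+1}$.

This follows from Lemma~\ref{lemV}(ii) and Lemma~\ref{lemS}(i), (ii).

\medskip\noindent\textbf{Claim 2.} If $x\in X$ and $\rho=\|x-Gx\|+|x_*|$, then $d(x,\Omega_0)\le2\rho+4\rho^\nu$.

Let $y=P_Qx$. Since $Gx\in Q$, we have $\|x-y\|\le\rho$. Moreover,
\[
y_*+\sum_j\ell_j(y)=(Gx)_*\le\rho.
\]
Hence $y_*\le\rho$, and Lemma~\ref{lemS}(iii) gives $h_j(y)+y_*\le3\rho$ for all $j$. By the Cauchy--Schwarz inequality, $\sum_{j\le n}\varepsilon_j\le\sqrt{n\sigma_n}$. Lemma~\ref{lemS}(iv) now yields
\[
1-y_0\le\frac1{\sigma_n}+3\rho\sqrt{\frac n{\sigma_n}},\quad\forall n\ge0.
\]
If $\rho=0$, letting $n\to\infty$ gives $1-y_0\le0$. Otherwise put $N=\rho^{-2/(1+p)}$ and $n=\lfloor N\rfloor$. Then $n\le N$ and $\sigma_n\ge N^p$, so
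\[
1-y_0\le N^{-p}+3\rho N^{(1-p)/2}=4\rho^\nu.
\]
The claim follows from \eqref{distQ}.

\medskip\noindent\textbf{Claim 3.} A copy of $G$ in $H$ has the required properties.

Apply Lemma~\ref{lemU} with a unit normal $f_0$ of $C$, and let $T=UGU^*$. Then $T$ is nonexpansive, $U\Omega_0\subset\Omega$, and $E(x)=\|x-Tx\|+|x'_*|$. Claim~2 and \eqref{split} give
\[
d(x,U\Omega_0)\le3E(x)+4E(x)^\nu.
\]
In particular, $\Omega=U\Omega_0$ and $u=Ue_0$. Lemma~\ref{lemU} gives $\|\hat x^k-u\|^2\ge(k+1)^{-p}$, which is the asserted bound.
\end{proof}

\subsection{The rate of the inertial Mann-type algorithms}
We next show that \eqref{alg} matches Theorem~\ref{thm1}. The following lemma keeps track of the constant for later use.

\begin{lemma}\label{lemRate}
Suppose that (C1)--(C4) hold and let $B>0$. Suppose that, for all large $k$, the iterates of \eqref{alg} satisfy
\begin{equation}\label{hyp}
\|t^k-u\|^2\le(\|x^k-u\|+\zeta_k)^2-\rho_k^2,\qquad \|u\|\,d(t^k,\Omega)\le B\rho_k^\nu
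\end{equation}
for some $\rho_k\ge0$. Then $\|x^k-u\|^2=O(k^{-p})$. If $\nu<1$, then moreover
\[
\limsup_{k\to\infty}k^p\|x^k-u\|^2\le\frac{(\nu\alpha B)^{1+p}}{p(2\alpha-p)}.
\]
\end{lemma}
\begin{proof}
Put $\varphi_k=\|x^k-u\|^2$ and $\xi_k=(1-\alpha_k)\rho_k$. We have
\[
\varphi_{k+1}=(1-\alpha_k)^2\|t^k-u\|^2+2\alpha_k(1-\alpha_k)\langle u,u-t^k\rangle+\alpha_k^2\|u\|^2.
\]
Using \eqref{anchor}, \eqref{hyp} and $1-\alpha_k\le(1-\alpha_k)^\nu$, we obtain
\[
\varphi_{k+1}\le(1-\alpha_k)^2(\sqrt{\varphi_k}+\zeta_k)^2+\big[2\alpha_kB\xi_k^\nu-\xi_k^2\big]+\alpha_k^2\|u\|^2.
\]
The bracket is largest when $\xi_k^{2-\nu}=\nu\alpha_kB$, where it equals $(\nu\alpha_kB)^{1+p}/p$. Fix $a\in(p,2\alpha)$ and $0<\omega<2\alpha-a$. Since
\[
(\sqrt{\varphi_k}+\zeta_k)^2\le(1+\omega/k)\varphi_k+(1+k/\omega)\zeta_k^2,
\]
condition (C4) gives, for all large $k$,
\[
\varphi_{k+1}\le\Big(1-\frac ak\Big)\varphi_k+\frac{(\nu\alpha_kB)^{1+p}}p+O(k^{-2}).
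\]
Lemma~\ref{lemChung} gives the first assertion. If $\nu<1$, the last term is $o(k^{-1-p})$. The second assertion then follows from Lemma~\ref{lemChung} on letting $a\uparrow2\alpha$.
\end{proof}

\begin{theorem}\label{thm2}
Suppose that (C1)--(C4) hold and that the problem has an error bound of order $\nu$. Then, for either choice of $z^k$ and all starting points, \eqref{alg} satisfies
\[
\|x^k-u\|=O\big(k^{-\nu/(4-2\nu)}\big).
\]
\end{theorem}
\begin{proof}
\textbf{Claim 1.} There is $\kappa>0$ such that, for all large $k$,
\begin{equation}\label{descent}
\|t^k-u\|^2\le\|s^k-u\|^2-\kappa^2E(z^k)^2.
\end{equation}
The vector $(s^k-y^k)/\gamma_k-As^k$ is normal to $C$ at $y^k$. Hence
\[
y^k=P_C\big(y^k+(s^k-y^k)/\gamma_k-As^k\big),
\]
and the nonexpansiveness of $P_C$ gives
\[
\|z^k-P_C(z^k-Az^k)\|\le2\|z^k-y^k\|+\gamma_k^{-1}\|s^k-y^k\|+L\|s^k-z^k\|.
\]
Since $\gamma_k$ is bounded away from zero, $E(z^k)^2$ is at most a fixed multiple of
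\[
\|s^k-y^k\|^2+\|y^k-z^k\|^2+\|z^k-Tz^k\|^2.
\]
By Lemma~\ref{lemEG}, \eqref{demi} and (C4), this sum is at most a fixed multiple of $\|s^k-u\|^2-\|t^k-u\|^2$ for large $k$.

\medskip\noindent\textbf{Claim 2.} The sequence $\{z^k\}$ is bounded.

For large $k$, Claim~1 gives
\[
\|x^{k+1}-u\|\le(1-\alpha_k)\|s^k-u\|+\alpha_k\|u\|\le\max\{\|x^k-u\|,\|u\|\}+\zeta_k.
\]
As $\sum_k\zeta_k<\infty$, the sequences $\{x^k\}$ and $\{s^k\}$ are bounded. By Lemma~\ref{lemEG}, so is $\{z^k\}$.

\medskip\noindent\textbf{Claim 3.} The inequalities \eqref{hyp} hold with $\rho_k=\kappa E(z^k)$ and some $B>0$.

The first follows from \eqref{descent}. For the second, \eqref{demi}, Claim~2 and the error bound give $d(t^k,\Omega)\le d(z^k,\Omega)\le ME(z^k)^\nu$ for large $k$. Lemma~\ref{lemRate} completes the proof.
\end{proof}

\subsection{The exact constant for a demicontractive mapping}
In this subsection $A=0$ and $C=H$. Thus $E(x)=\|x-Tx\|$, and $z^k=s^k$ in \eqref{alg}.

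\begin{theorem}\label{thm3}
Let $\nu\in(0,1)$, $\lambda\in[0,1)$ and $\mu,D>0$. Let $\mathcal T$ be the class of mappings $T$ that satisfy (C2), (C3) and $\|u\|\le D$, and have an error bound of order $\nu$ with modulus at most $\mu$. Put
\[
K=(\mu D)^{1+p}\Big(\frac{4p}{(1-\lambda)^2}\Big)^p.
\]
\begin{enumerate}[label=(\roman*)]
\item If (C4) holds with $\alpha=1/(2-\nu)$ and $\tau_k=(1-\lambda)/2$, then for every $T\in\mathcal T$ the iterates of \eqref{alg} satisfy
\[
\limsup_{k\to\infty}k^p\|x^k-u\|^2\le K.
\]
\item If $\dim H=\infty$, then for every deterministic method there is $T\in\mathcal T$ such that
\[
\liminf_{k\to\infty}k^p\|\hat x^k-u\|^2\ge K.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\beta=(1-\lambda)/2$.

(i) Fix $\mu'>\mu$. By Theorem~\ref{thm2}, $s^k\to u$. Hence $d(s^k,\Omega)\le\mu'E(s^k)^\nu$ for large $k$. By \eqref{demi}, the inequalities \eqref{hyp} hold with $\rho_k=\beta E(s^k)$ and $B=\mu'D\beta^{-\nu}$. Here $\nu\alpha=p$ and $2\alpha-p=1$. The bound in Lemma~\ref{lemRate} is therefore
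\[
p^pB^{1+p}=(\mu'D)^{1+p}(p/\beta^2)^p,
\]
which tends to $K$ as $\mu'\downarrow\mu$.

(ii) Replacing $T$ by $x\mapsto aT(x/a)$, with $a>0$, multiplies $D$ by $a$, $\mu$ by $a^{1-\nu}$ and $K$ by $a^2$. We may thus assume $D=1$. Take
\[
r=p,\qquad c=\frac{\beta^2}{p\mu^{2/\nu}}.
\]
Define $G:X\to X$ as follows. If $x$ lies in no $V_k$, let $Gx=P_{\Omega_0}x$. Otherwise let $k=k(x)$ be the least index with $x\in V_k$. Let $Gx$ be the projection of $x$ onto the farthest of the three sets
\[
Q\cap X_0,\qquad\{y:\langle b_{k+1},y-e_0\rangle\ge0\},\qquad\{y:\langle u_k,y-e_0\rangle\ge0\},
\]
taking the first in case of a tie. By Lemma~\ref{lemV}, $G(V_k)\subset V_{k+1}$ for all $k$. Every $q\in\Omega_0$ satisfies $\langle b_j,q-e_0\rangle\ge0$ for all $j$, so all three sets contain $\Omega_0$. Consequently $G$ fixes every point of $\Omega_0$, and
\begin{equation}\label{cutter}
\langle Gx-x,q-x\rangle\ge\|Gx-x\|^2,\quad\forall x\in X,\ q\in\Omega_0.
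\end{equation}

\medskip\noindent\textbf{Claim 1.} Let $\rho=\|x-Gx\|$ and $m_k=\varepsilon_{k+1}^{-\nu}\sigma_k^{\nu-1}$. Then
\[
d(x,\Omega_0)\le3\rho+m_{k(x)}\rho^\nu,
\]
where the last term is omitted if $x$ lies in no $V_k$.

If $x$ lies in no $V_k$, then $d(x,\Omega_0)=\rho$. Otherwise let $k=k(x)$. The point $x$ is within distance $\rho$ of each of the three sets. For the second and third sets this gives
\begin{align*}
\varepsilon_{k+1}(1-x_0)&=\langle b_{k+1},e_0-x\rangle\le(1+\varepsilon_{k+1})\rho,\\
1-x_0-1/\sigma_k&=\langle u_k,e_0-x\rangle\le\rho.
\end{align*}
Therefore
\[
1-x_0\le\rho+\min\{\rho/\varepsilon_{k+1},\,1/\sigma_k\}\le\rho+m_k\rho^\nu.
\]
The claim follows by applying \eqref{distQ} to $y=P_{Q\cap X_0}x$, which satisfies $\|x-y\|\le\rho$.

\medskip\noindent\textbf{Claim 2.} For every linear isometry $U:X\to H$, the mapping $T=I+\beta^{-1}(UGU^*-I)$ belongs to $\mathcal T$ and has $u=Ue_0$.

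We have $\varepsilon_{k+1}^2\sim pc(1+ck)^{p-1}$ and $(1-p)\nu/2=p(1-\nu)$. Hence
\[
\beta^\nu m_k\to\beta^\nu(pc)^{-\nu/2}=\mu.
\]
Claim~1 and \eqref{split} give
\begin{equation}\label{EB3}
d(x,U\Omega_0)\le4\beta E(x)+\beta^\nu m_{k(x')}E(x)^\nu,
\end{equation}
with the same convention about the last term. Since $\{m_k\}$ is bounded, it follows that $\Fix(T)=U\Omega_0$, that $u=Ue_0$, and that the error bound of order $\nu$ holds. It also follows that $I-T$ is demiclosed at zero, because $U\Omega_0$ is weakly closed. Inequality \eqref{cutter} passes to $UGU^*$ with $\|x^\perp\|^2$ added to both sides, so $T$ is $\lambda$-demicontractive.

It remains to bound the modulus. Fix $\mu'>\mu$. Whenever $k(x')$ is defined, Lemma~\ref{lemV}(i) gives $\|x-u\|^2\ge1/\sigma_{k(x')}$. Thus $\beta^\nu m_{k(x')}\le(\mu+\mu')/2$ for $x$ near $u$. Because $\nu<1$, there is then $E_0>0$ such that \eqref{EB3} yields $d(x,\Omega)\le\mu'E(x)^\nu$ for $x$ near $u$ with $E(x)\le E_0$. If $E(x)>E_0$, the same inequality holds as soon as $\|x-u\|\le\mu'E_0^\nu$. The modulus is therefore at most $\mu$.

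\medskip
An evaluation of $T$ is equivalent to an evaluation of $UGU^*$. Lemma~\ref{lemU} thus provides $U$ with
\[
k^p\|\hat x^k-u\|^2\ge\frac{k^p}{(1+ck)^p}\to c^{-p}=K.\qedhere
\]
\end{proof}

\subsection{Each problem on its own}
The upper bound in the next theorem is a routine combination of Tikhonov regularization \cite{Browder} and Tseng's step. The lower bound comes from the reflections used above.

\begin{theorem}\label{thm4}
Let $\nu\in(0,1]$ and consider either of the following problems:
\begin{enumerate}[label=(\alph*)]
\item $T=I$, and the unknown mapping $A$ satisfies (C1) with a known $L$;
\item $A=0$, $C=H$, and the unknown mapping $T$ is nonexpansive.
\end{enumerate}
In each case there is a deterministic method with $\|\hat x^k-u\|=O(k^{-\nu/2})$ on every solvable instance that has an error bound of order $\nu$.

If $\dim H=\infty$, then in each case every deterministic method has a solvable instance with $C=H$ and $\|u\|=1$ for which
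\[
d(x,\Omega)\le3E(x)+5E(x)^\nu\quad(x\in H),\qquad\|\hat x^k-u\|\ge(k+1)^{-\nu/2}\quad(k\ge0).
\]
\end{theorem}
\begin{proof}
An instance of (b) becomes an instance of (a), with the same residual, on taking the monotone $2$-Lipschitz operator $I-T$. It suffices to prove the upper bound for (a) and the lower bound for (b).

\medskip\noindent\textbf{Claim 1.} The upper bound holds for (a).

For $\theta\in(0,1]$, let $A_\theta=A+\theta I$, and let $v_\theta$ be the unique point of $\VI(C,A_\theta)$. We have $\langle A_\theta v_\theta,u-v_\theta\rangle\ge0$, and monotonicity gives $\langle Av_\theta,v_\theta-u\rangle\ge0$. Adding these yields $\langle v_\theta,u-v_\theta\rangle\ge0$, so $\|v_\theta\|\le\|u\|$. Since $v_\theta=P_C(v_\theta-A_\theta v_\theta)$, we get $E(v_\theta)\le\theta\|u\|$. By \eqref{anchor} and the error bound,
\[
\|v_\theta-u\|^2\le\langle u,u-v_\theta\rangle=O(\theta^\nu).
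\]

Let $\gamma=1/(2L+2)$ and consider the step $x\mapsto z$ given by
\[
y=P_C(x-\gamma A_\theta x),\qquad z=y-\gamma(A_\theta y-A_\theta x).
\]
Then $\|z-y\|\le\frac12\|x-y\|$ and
\[
\langle x-z,y-v_\theta\rangle\ge\gamma\langle A_\theta y,y-v_\theta\rangle\ge\gamma\theta\|y-v_\theta\|^2.
\]
It follows that
\begin{align*}
\|z-v_\theta\|^2&=\|x-v_\theta\|^2-\|x-y\|^2+\|z-y\|^2-2\langle x-z,y-v_\theta\rangle\\
&\le\|x-v_\theta\|^2-\tfrac34\|x-y\|^2-2\gamma\theta\|y-v_\theta\|^2\\
&\le(1-\gamma\theta/2)\|x-v_\theta\|^2.
\end{align*}

Start at $0$. In stage $i=1,2,\dots$, perform $\lceil3\cdot2^i/\gamma\rceil$ such steps with $\theta=2^{-i}$. This at least halves the distance to $v_\theta$. The distance $d_i$ to $u$ at the end of stage $i$ therefore satisfies
\[
d_i\le\tfrac12d_{i-1}+\tfrac32\|v_{2^{-i}}-u\|.
\]
As $2^{-\nu/2}>1/2$, we get $d_i=O(2^{-i\nu/2})$. The first $i+1$ stages use $O(2^i)$ evaluations. Reporting the end point of the last completed stage proves the claim.

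\medskip\noindent\textbf{Claim 2.} The lower bound holds for (b).

Take $r=\nu$, $c=1$ and $G=P_{X_0}SP_Q$. By Lemmas~\ref{lemV} and~\ref{lemS}, $G$ is nonexpansive, fixes every point of $\Omega_0$, takes its values in $Q\cap X_0$, and maps $V_k$ into $V_{k+1}$.

Let $\rho=\|x-Gx\|$ and $y=P_Qx$. Since $Gx\in Q$, we have $\|x-y\|\le\rho$ and $\|y-Gx\|\le\rho$. The $e_*$- and $e_0$-coordinates of $y-Gx$ give
\[
y_*\le\rho,\qquad\sum_j\varepsilon_j\ell_j(y)\le\rho.
\]
Because $\{\varepsilon_j\}$ is nonincreasing, Lemma~\ref{lemS}(iii) yields $\varepsilon_jh_j(y)\le3\rho$. By Lemma~\ref{lemS}(iv),
\[
1-y_0\le(n+1)^{-\nu}(1+4n\rho),\quad\forall n\ge0.
\]
Take $n=\lfloor1/\rho\rfloor$ if $\rho>0$, and let $n\to\infty$ if $\rho=0$. Then $1-y_0\le5\rho^\nu$, and \eqref{distQ} gives $d(x,\Omega_0)\le2\rho+5\rho^\nu$. Lemma~\ref{lemU} and \eqref{split}, with $T=UGU^*$, complete the proof.
\end{proof}

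\begin{remark}
In each theorem, $\nu$ refers to the residual of the problem as it is posed. The two constraints in Theorem~\ref{thm1} can be merged into the single nonexpansive mapping $P_CT$. The proof of Claim~2, with $r=p$, shows that the merged problem has an error bound of order $p=\nu/(2-\nu)$. Theorem~\ref{thm4} then gives the rate $k^{-p/2}$ again, and Theorem~\ref{thm1} shows that no other deterministic reformulation avoids this loss.
\end{remark}

\section{Examples}\label{sec4}
\begin{example}
The experiments in \cite{TFQ} use $\zeta_k=(k+1)^{-2}$. For the first two algorithms their parameters give $k\alpha_k\to1$ and $\tau_k=1/2$. For the last two they give $k\alpha_k\to2/3$ and $\tau_k\to1/3$. If $\lambda<1/2$, both choices satisfy (C4) for every $\nu\in(0,1]$. These implementations thus attain the order in Theorem~\ref{thm1} without knowing $\nu$ or $L$.
\end{example}

\begin{example}
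One explicit problem is hard for all parameter choices at once. Take $H=X$, $r=p$, $c=1$, $A=0$, $C=X_0$ and $T=SP_Q$, and start \eqref{alg} at $x^0=x^1=0$. Both choices of $z^k$ equal $P_{X_0}s^k$. By induction, $x^{k+1}\in V_k$ for arbitrary real $\delta_k$, $\tau_k$ and $\alpha_k$, even if they are chosen adaptively. Hence
\[
\|x^k-u\|\ge k^{-\nu/(4-2\nu)},\quad\forall k\ge1.
\]
On the other hand, $b_1/\varepsilon_1$ belongs to $\Omega$ and is a multiple of $P_CT0$. An exact common solution is therefore available after one evaluation of $T$. The whole difficulty lies in selecting the solution of minimum norm.
\end{example}

\begin{remark}
Both test problems in \cite{TFQ} have $u=0$, which is an exceptional case. Under (C1)--(C4), the identity $\alpha_ku=(1-\alpha_k)(t^k-u)-(x^{k+1}-u)$ and \eqref{descent} give
\[
\|x^k-u\|+\|x^{k+1}-u\|\ge\alpha_k\|u\|-\zeta_k
\]
for large $k$. So the errors are not summable on any problem with $u\ne0$.
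\end{remark}

\section{Final remarks}\label{sec5}
Under an error bound of order $\nu$ in infinite dimension, the best worst-case rate at which a deterministic method approaches the minimum-norm common solution is $k^{-\nu/(4-2\nu)}$. The algorithms of \cite{TFQ} attain it under (C4), and so do their versions without inertia. For one demicontractive mapping and $\nu<1$, suitable parameters also attain the best asymptotic constant. Inertia may help on particular problems, but it cannot improve these worst-case quantities. We have not treated randomized methods, or the smaller class in which $T$ is a projection. The mapping in Theorem~\ref{thm3}(ii) is not required to be continuous, and the exact constants for nonexpansive mappings and for $\nu=1$ are not determined here.

\end{document}
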